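# Faster Optimal Single-Row Placement with Changing Ordering and Cell Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

A row of cells with a given ordering is to be placed with minimum weighted bounding box netlength. Brenner and Vygen solve an instance of size $m$ with unit net weights in $O(m\log m\log\log m)$ time. We allow the ordering, the cell widths and the netlist to change. After $O(m\log m)$ preprocessing, we restore an optimum placement, in implicit form, in $O(\sqrt m\log m)$ worst-case time whenever a cell with a bounded number of pins is inserted, deleted, moved or resized. The net weights may be arbitrary positive reals. For such weights, every deterministic real RAM needs $\Omega(\sqrt m)$ time per change to maintain the optimum netlength. More generally, we determine the trade-off between making a change and testing one up to logarithmic factors. For unit weights the exponents remain optimal if the online matrix-vector conjecture holds. For polynomially bounded integer weights, we maintain a $(1+\varepsilon)$-approximation in $O(\varepsilon^{-1}\log^3 m)$ time per change.

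## 1. Introduction

In the Ordered Single Row Problem (OSRP), cells $C_1,\dots,C_n$ of positive widths $w(C_i)$ must be put into a row $[0,W]$, in this order and without overlaps. We write $p(C)$ for the position of the left edge of $C$. Each net $N$ has a weight $\tau(N)>0$ and a set of pins. A pin is either fixed or attached to a point within a cell. The goal is to minimize the weighted sum of the horizontal extents of the nets. Nets without a movable pin are not counted.

A detailed placer rarely solves this problem only once. It moves and resizes cells, and it tests many changes for each one that it accepts. We therefore consider the following *edits*:

- insert a cell without pins anywhere in the ordering, delete such a cell, or change its width;
- add a pin to a net, or remove one;
- create or delete a net without pins, or change the weight of any net.

The total cell width must stay at most $W$. A cell with $d$ pins can be inserted, deleted, moved, mirrored or resized by $O(d+1)$ edits. A *trial* consists of $r\ge0$ tentative edits. It returns the optimum netlength of the resulting row and gives access to the positions in an optimum placement. Its edits are discarded when it is closed. Positions are reported on request, since one edit may move every cell.

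Throughout, $m\ge16$ is a known upper bound on the total number of cells, nets and pins. A single instance can be reduced in linear time so that $m$ is proportional to the number of nets. Our algorithms are deterministic, and all times are worst-case times on a real RAM.

Kahng, Tucker and Zelikovsky [12] solved the OSRP by their Clumping Algorithm. Brenner and Vygen [4] implemented it in $O(m\log m\log\log m)$ time for unit weights and in $O(m\log^2m)$ time for arbitrary weights. Subtracting from each position the widths of the preceding cells turns the OSRP into an isotonic regression problem, for which $O(m\log m)$ methods are known [1, 7, 14]. For unit weights the dual is a unit-time scheduling problem, which Berendsohn, Gorbachev and Kozma [2] recently solved in linear time.

The Clumping Algorithm can continue when a cell is appended at the right end. A change of width inside the row is harder, because it translates the regression data of all later cells, up to $\Theta(m)$ numbers. We know of no earlier sublinear bound for restoring optimality after such a change.

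Our main result, Theorem 5.1, holds for arbitrary net weights and has a parameter $B$ with $\log^2m\le B\le m$:

| | preprocessing | edit | trial with $O(1)$ edits |
|---|---|---|---|
| general $B$ | $O(m\log B)$ | $O(B)$ | $O((m/B+\log m)\log^2m)$ |
| $B=\sqrt m\log m$ | $O(m\log m)$ | $O(\sqrt m\log m)$ | $O(\sqrt m\log m)$ |
| $B=m$ | $O(m\log m)$ | $O(m)$ | $O(\log^3m)$ |

With $B=\log^2m$ and one empty trial, it solves a single instance in $O(m\log\log m)$ time. So it contains both upper bounds of [4] for the OSRP, although our interest is in the changing row.

For real weights we prove unconditionally that the product of edit time and trial time is $\Omega(m)$ (Theorem 4.1). Thus the second line of the table is optimal up to one factor $\log m$, a gap that we leave open. Section 6 treats integer weights, for which we give a conditional lower bound and a much faster approximation.

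## 2. Notation

As in [4, 12], $L(N)$ and $R(N)$ are the first and the last cell carrying a pin of $N$. Let $o_l$ be the distance from the left edge of $L(N)$ to the leftmost pin of $N$ on it. Let $o_r$ be the distance from the rightmost pin of $N$ on $R(N)$ to the right edge of that cell. If $N$ has fixed pins, with extreme positions $f_l\le f_r$, we set

$$\varphi^l_N(x):=\tau(N)\,(f_r-\min\{f_l,x+o_l\}),\qquad \varphi^r_N(x):=\tau(N)\,(\max\{f_r,x-o_r\}-f_r).$$

Both functions are nonnegative. Otherwise we call $N$ *free* and set

$$\varphi^l_N(x):=-\tau(N)(x+o_l),\qquad \varphi^r_N(x):=\tau(N)(x-o_r).$$

In either case the weighted length of $N$ is $\varphi^l_N(p(L(N)))+\varphi^r_N(p(R(N))+w(R(N)))$. The two functions are convex and have at most one breakpoint each. Moreover, $\varphi_N^l$ is nonincreasing and $\varphi^r_N$ is nondecreasing.

We describe the row by a sequence of *items*, each having a width and a cost function. A cell $C$ is an item of width $w(C)$ and cost zero. A net $N$ has a *left item* with cost $\varphi_N^l$ and a *right item* with cost $\varphi^r_N$, both of width zero. The *group* of $C$ consists of the left items of the nets with $L(N)=C$, then $C$, and then the right items of the nets with $R(N)=C$. The *full sequence* lists the groups in the order of their cells. It has at most $2m$ items, and an edit inserts or deletes $O(1)$ of them.

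For a sequence $u$ of consecutive items, $|u|$ is the number of items and $w(u)$ their total width. A *window* for $u$ is an interval $[s,t]\subseteq[0,W]$ with $t-s\ge w(u)$. A placement of $u$ in a window puts the items into it in order and without overlaps. Its cost is the sum of the item costs, and $F_u(s,t)$ denotes the minimum cost.

Consider a placement of the full sequence. Pushing all left and right items against their cells does not increase the cost, and afterwards the cost equals the netlength. Hence the netlength given by the cell positions is at most the cost, and the minimum cost in $[0,W]$ is the optimum netlength.

A piecewise linear function is stored as a sorted array of its breakpoints and the ends of its domain, together with values and slopes.

## 3. The Joining Algorithm

A *summary* of $u$ is a pair of convex piecewise linear functions, $\Phi_u$ on $[0,W-w(u)]$ and $\Psi_u$ on $[w(u),W]$, such that

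$$F_u(s,t)=\Phi_u(s)+\Psi_u(t)\quad\text{for every window }[s,t].$$

A summary does not depend on the items outside $u$, so it survives all changes of their widths. A similar separation of the two ends of a run of cells is used by Hougardy, Neuwohner and Schorr [10] for double rows.

A left item with cost $\varphi$ is best placed at $t$ and has the summary $(0,\varphi)$. A right item is best placed at $s$ and has the summary $(\varphi,0)$. A cell has the summary $(0,0)$, and we place it at $s$. Summaries of longer sequences are obtained as follows.

**CONCATENATE**$(u,v)$

① Let $G:=\Psi_u+\Phi_v$ on $[w(u),W-w(v)]$, and let $\theta$ be a minimizer of $G$.

② Set $\Phi_{uv}(s):=\Phi_u(s)+G(\max\{s+w(u),\theta\})-G(\theta)$.

③ Set $\Psi_{uv}(t):=\Psi_v(t)+G(\min\{t-w(v),\theta\})$.

**Lemma 3.1** *Let $\Phi_u,\Psi_u,\Phi_v,\Psi_v$ be any convex piecewise linear functions on the domains above. Then* CONCATENATE *takes linear time. It returns convex functions which together have at most two more breakpoints than the input. For every window $[s,t]$ for $uv$,*

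$$\Phi_{uv}(s)+\Psi_{uv}(t)=\min_{s+w(u)\le x\le t-w(v)}\big(\Phi_u(s)+\Psi_u(x)+\Phi_v(x)+\Psi_v(t)\big),\tag{1}$$

*and the minimum is attained by the admissible $x$ nearest to $\theta$. In particular, summaries of $u$ and $v$ yield a summary of $uv$.*

**Proof:** The function $G$ is nonincreasing up to $\theta$ and nondecreasing afterwards. So $G(\max\{\cdot,\theta\})$ and $G(\min\{\cdot,\theta\})$ are convex. Each breakpoint of $G$ other than $\theta$ occurs in only one of them. All sums can be formed by merging arrays.

For $a\le b$, the minimum of $G$ on $[a,b]$ is attained at the point nearest to $\theta$. In each of the cases $\theta<a$, $a\le\theta\le b$ and $\theta>b$, it equals

$$G(\max\{a,\theta\})-G(\theta)+G(\min\{b,\theta\}).$$

This proves (1). Finally, the placements of $uv$ in $[s,t]$ are exactly those composed of a placement of $u$ in $[s,x]$ and one of $v$ in $[x,t]$, for some admissible $x$. □

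By induction, $u$ has a summary with at most $3|u|-2$ breakpoints.

Now let the full sequence be cut into pieces $u_1,\dots,u_K$ with such summaries. Concatenating them would take too long, so we only search in their arrays. Let $W_j:=w(u_1)+\dots+w(u_j)$, and write the boundary between the windows of $u_j$ and $u_{j+1}$ as $W_j+y_j$. Define

$$G_j(y):=\Psi_{u_j}(W_j+y)+\Phi_{u_{j+1}}(W_j+y).$$

Then the optimum netlength is the minimum of

$$\Phi_{u_1}(0)+\sum_{j=1}^{K-1}G_j(y_j)+\Psi_{u_K}(W)\qquad\text{subject to}\quad 0\le y_1\le\dots\le y_{K-1}\le W-W_K.\tag{2}$$

We represent $G_j$ by the offset $W_j$ and pointers to its two arrays. The JOINING ALGORITHM computes the offsets, calls SPLIT$(\{1,\dots,K-1\},0,W-W_K)$ and evaluates (2). Splitting at a threshold is a standard method for isotonic regression (see [1]), and the choice of the pivot follows [11].

**SPLIT**$(J,a,b)$

① If $J=\emptyset$, return. In each of the $2|J|$ arrays, find the range of *active* breakpoints, those whose $y$-coordinate lies strictly between $a$ and $b$.

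② If there are none, choose a prefix $J'$ of $J$ minimizing $\sum_{j\in J'}G_j(a)+\sum_{j\in J\setminus J'}G_j(b)$. Set $y_j:=a$ on $J'$ and $y_j:=b$ on $J\setminus J'$, and return.

③ Take the median of each nonempty active range, weighted by the size of the range. Let $z$ be a weighted median of these numbers.

④ Let $\sigma_j$ be the slope of $G_j$ just to the right of $z$. Choose a prefix $J'$ of $J$ maximizing $\sum_{j\in J'}\sigma_j$.

⑤ Call SPLIT$(J',a,z)$ and SPLIT$(J\setminus J',z,b)$.

The prefixes in ② and ④ may be empty or equal to $J$.

**Theorem 3.2** *The* JOINING ALGORITHM *solves (2) in $O(K\log^2m)$ time.*

**Proof:** We show that SPLIT$(J,a,b)$ minimizes $\sum_{j\in J}G_j(y_j)$ over the nondecreasing vectors with entries in $[a,b]$. In ② the objective is linear, and the candidates are the vertices of the feasible region.

Otherwise let $y$ be feasible, and let $J'$ be the prefix chosen in ④. By maximality, every suffix of $J'$ has a nonnegative sum of slopes $\sigma_j$, and every prefix of $J\setminus J'$ has a nonpositive one.

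On $J'$, the vector $d_j:=\max\{y_j-z,0\}$ is a nonnegative combination of incidence vectors of suffixes. By convexity,

$$\sum_{j\in J'}\big(G_j(y_j)-G_j(\min\{y_j,z\})\big)\ \ge\ \sum_{j\in J'}\sigma_jd_j\ \ge\ 0.$$

On $J\setminus J'$, the vector $d_j:=\max\{z-y_j,0\}$ is a nonnegative combination of incidence vectors of prefixes. Therefore

$$\sum_{j\in J\setminus J'}\big(G_j(y_j)-G_j(\max\{y_j,z\})\big)\ \ge\ -\sum_{j\in J\setminus J'}\sigma_jd_j\ \ge\ 0.$$

Hence some optimum solution is at most $z$ on $J'$ and at least $z$ on $J\setminus J'$. Under these constraints the two parts are independent, which justifies ⑤.

Apart from the recursion, a call performs $O(|J|)$ binary searches and one linear-time weighted median computation. This takes $O(|J|\log m)$ time. At least a quarter of the active breakpoints are at most $z$, and at least a quarter are at least $z$. So each recursive call has at most three quarters as many active breakpoints, and the recursion depth is $O(\log m)$. Calls of equal depth have disjoint sets $J$, which gives the bound. □

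## 4. A lower bound on the running time

Before describing our data structure we show what can be hoped for. In one step a real RAM uses at most $c$ numbers, for a constant $c$. It may copy, compare, add, subtract, multiply or divide them, and we also allow rounding to an integer. Preprocessing may take any finite amount of time and memory.

The proof uses the transcendence degree argument of Motzkin and Belaga (see [5, Chapter 5]). Related bounds for dynamic matrix-vector products appear in [6].

**Theorem 4.1** *Consider a deterministic real RAM data structure for instances of size at most $m$ with real net weights in $[1,2]$. Suppose it performs an edit in at most $t_1\ge1$ steps, and a trial with at most two edits in at most $t_2\ge 1$ steps. Then $t_1t_2=\Omega(m)$. In particular, reporting the optimum netlength after every edit takes $\Omega(\sqrt m)$ steps per edit in the worst case.*

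**Proof:** Let $g,h$ be positive integers with $7gh\le m$. We use a row of width $W:=3g+h+3$ with the cells

$$S_0,C_1,S_1,\dots,C_g,S_g.$$

Each $C_i$ has width 1, and the *spacers* $S_i$ have no pins. Given $\xi\in[0,1)^g$ and $j\in\{1,\dots,h\}$, choose the spacer widths so that the cells fill the row and $p(C_i)=3i+j+\xi_i$. All these widths are positive.

For $1\le i\le g$ and $1\le k\le h$, a net of weight $\tau_{ik}$ connects the left edge of $C_i$ to fixed pins at $0$ and $3i+k$. The instance has size at most $7gh$. The length of this net is $3i+j+\xi_i$ if $k\le j$, and $3i+k$ otherwise. So the netlength of the only feasible placement is

$$\Lambda_j=\lambda_j+\sum_{i=1}^gT_{ij}\,\xi_i,\qquad\text{where } T_{ij}:=\sum_{k\le j}\tau_{ik},$$

and $\lambda_j$ is an integer combination of the weights.

Choose the $gh$ weights algebraically independent over $\mathbb Q$, and preprocess the instance with $\xi=0$ and $j=1$. Let $\mathbb F$ be the field generated by the weights, the constants of the program and all numbers now in memory. Since $\mathbb F$ is countable, we can choose $\xi_1,\dots,\xi_g\in(0,1)$ algebraically independent over $\mathbb F$.

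Install $\xi$ by $g+1$ edits, reducing widths before increasing others. Then obtain $\Lambda_1,\dots,\Lambda_h$ by $h$ trials, each of which resizes only $S_g$ and $S_0$.

Let $\mathbb K\subseteq\mathbb F$ be generated over $\mathbb Q$ by those constants and preprocessed numbers which this run actually uses. There are at most $c((g+1)t_1+ht_2)$ of them. The new widths lie in $\mathbb Q(\xi)$, so every number computed in the run lies in $\mathbb K(\xi)$.

Thus $Q\Lambda_j=P$ for some $P,Q\in\mathbb K[\xi]$ with $Q\ne0$. By the choice of $\xi$, this is an identity of polynomials over $\mathbb F$. Comparing coefficients gives a linear system over $\mathbb K$ for $\lambda_j,T_{1j},\dots,T_{gj}$. Its solution is unique because $Q\neq0$, and hence lies in $\mathbb K$. It follows that $\mathbb K$ contains all weights $\tau_{ik}$. So its transcendence degree is at least $gh$, and

$$c\,((g+1)t_1+ht_2)\ge gh.$$

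Now take $h:=\lceil4ct_1\rceil$ and $g:=\lfloor m/(7h)\rfloor$. If $g=0$, then $t_1=\Omega(m)$. Otherwise $c(g+1)t_1\le gh/2$, and so $t_2\ge g/(2c)=\Omega(m/t_1)$. For the last assertion, replace each trial by two edits and their reversal. □

## 5. Implementation for a changing row

In the manner of Overmars and van Leeuwen [13], we store descriptions of subsequences in a balanced tree and recompute them along a path. We do so only for short subsequences.

The items of the full sequence are the leaves of a weight-balanced binary tree, in which every child has at least a quarter of the leaves of its parent. The height is $O(\log m)$. After a leaf is inserted or deleted, the balance can be restored by at most one single or double rotation at each node on the path to the root [3].

We identify a node with its sequence $u$ of leaves, and store $|u|$ and $w(u)$ there. The node is *short* if $|u|\le B$, and *long* otherwise. A short node also stores its summary and, if it is not a leaf, the number $\theta$ found by CONCATENATE. A maximal short node is the root or has more than $B/4$ leaves. So there are $O(m/B)$ maximal short nodes, and fewer long nodes.

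To translate edits into changes of items, each net keeps its fixed pins in a min-heap and a max-heap, and likewise its movable pins. No edit changes the relative order of existing movable pins. Two of them are compared by the ranks of their cells in the tree and then by their offsets, in $O(\log m)$ time. New net items are put directly next to their cell, and each cell keeps a pointer to the last item of its group. Thus the $O(1)$ item changes caused by an edit are found in $O(\log^2m)$ time. We carry out deletions before insertions.

**EDIT**

① Delete and insert the affected items, and rebalance the tree. Give each new leaf its summary. Mark every inner node whose subtree has changed.

② Apply CONCATENATE to the children of each marked short node, from the bottom up. Remove the marks.

**TRIAL**

① Perform step ① of EDIT for each tentative edit, recording all changes to memory.

② Let $u_1,\dots,u_K$ be the maximal unmarked short nodes, from left to right. Run the JOINING ALGORITHM, store the resulting window at each $u_j$, and return the netlength.

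③ When the trial is closed, undo the recorded changes.

**Theorem 5.1** *Let $\log^2m\le B\le m$. For arbitrary positive net weights, the data structure can be built in $O(m\log B)$ time and performs an edit in $O(B)$ time. A trial with $r\ge0$ edits returns the exact optimum netlength in*

$$O\big((m/B+r\log m)\log^2m\big)$$

*time. During the trial, the position of any cell in one fixed optimum placement can be found in $O(\log m)$ time.*

**Proof:** There are four running times to check.

*1. Preprocessing.* The heaps, the full sequence and a perfectly balanced tree are built in linear time; at this stage cells are compared by their indices. Each item lies below $O(\log B)$ short nodes. By Lemma 3.1, all summaries are computed in $O(m\log B)$ time.

*2. An edit.* Step ① takes $O(\log^2m)$ time. Consider the insertion or deletion of one leaf. At a node of its path with $k$ leaves, rebalancing alters at most three nodes, each of which then has between $k/4$ and $k$ leaves. So only path nodes with $k\le4B$ give rise to marked short nodes.

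The numbers $k$ grow geometrically along the path. Hence the marked short nodes have total length $O(B)$, which bounds the time for step ②. Children of short nodes are short, so the summaries needed in this step are available.

*3. A trial.* Steps ① and ③ take $O(r\log^2m)$ time, and $O(r\log m)$ nodes are marked. An unmarked short node has a valid summary, and so have all its descendants. Since leaves are short and unmarked, the pieces $u_j$ partition the full sequence.

Every node above the pieces is long or marked. Therefore $K=O(m/B+r\log m)$, and the pieces can be listed in $O(K)$ time. Theorem 3.2 gives the claim.

*4. A position.* Walk up from the cell to its piece $u_j$, and then descend again, starting with the window of $u_j$. At a node $uv$ with window $[s,t]$, let $x$ be the point of $[s+w(u),t-w(v)]$ nearest to $\theta$. Give the window $[s,x]$ to $u$ and $[x,t]$ to $v$. At a leaf, place the item as in Section 3.

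By Lemma 3.1, this rule places each piece optimally in its window. By Theorem 3.2, the resulting placement of the full sequence is optimal. The descent takes constant time per level. □

**Corollary 5.2** *For arbitrary positive net weights, after $O(m\log m)$ preprocessing, the optimum netlength and an implicit optimum placement can be maintained in $O(\sqrt m\log m)$ time per edit, with $O(\log m)$ time per position.*

**Proof:** Take $B=\sqrt m\log m$, and open an empty trial after each edit. □

## 6. Integer net weights

The proof of Theorem 4.1 needs real weights. For unit weights we obtain only a conditional bound.

The online matrix-vector (OMv) conjecture states that, for no $\varepsilon>0$, one can multiply a Boolean $n\times n$ matrix with $n$ vectors, arriving one at a time, in total time $O(n^{3-\varepsilon})$ with error probability at most $1/3$. By Henzinger, Krinninger, Nanongkai and Saranurak [9, Theorem 2.2], it has the following consequence for all fixed $\gamma,\varepsilon>0$. If $h=\lfloor g^\gamma\rfloor$, no algorithm with polynomial preprocessing multiplies a Boolean $h\times g$ matrix with online vectors in $O((gh)^{1-\varepsilon})$ time per vector.

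**Theorem 6.1** *Assume the OMv conjecture, and let $0<\alpha<1$ and $\varepsilon>0$. Consider data structures with polynomial preprocessing for unit net weights and integer coordinates. Suppose they report either the optimum netlength or the position of a given cell in an optimum placement.*

*(a) None performs edits in $O(m^{\alpha-\varepsilon})$ time and trials with three edits, including the report, in $O(m^{1-\alpha-\varepsilon})$ time.*

*(b) None takes $O(m^{1/2-\varepsilon})$ time per change and report, even if all cells have width 1 and every change moves a cell without pins.*

**Proof:** Let $M$ be a Boolean $h\times g$ matrix. We use a row of width $W:=3g+4h+5$ with the cells

$$A,S_0,C_1,S_1,\dots,C_g,S_g,D,S_{g+1}.$$

The $S_i$ are spacers, and all other cells have width 1. Let $q(C)$ be the total width of the cells before $C$. Given $\xi\in\{0,1\}^g$ and $j\in\{1,\dots,h\}$, choose the spacer widths so that the total width is $W-1$ and

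$$q(C_i)=3i+2j+\xi_i,\qquad q(D)=W-2-2j.$$

All widths are positive integers. By a *$b$-net at $C$* we mean a net connecting the left edge of $C$ to fixed pins at $0$ and $b$. Its length is $\max\{b,p(C)\}$. The netlist consists of

- two $(3i+2k+2-M_{ki})$-nets at $C_i$, for all $1\le i\le g$ and $1\le k\le h$;
- $2g$ copies of a $(W-1-2k)$-net at $D$, for all $1\le k\le h$;
- $2g(h-1)+1$ nets connecting the left edge of $A$ to a fixed pin at $W$.

Thus $m=\Theta(gh)$. A placement is feasible exactly if the shifts $y(C):=p(C)-q(C)$ lie in $[0,1]$ and do not decrease along the row. The netlength is affine in these shifts: a $b$-net at $C$ has slope 1 if $b\le q(C)$, and slope 0 otherwise. Hence the slopes at $C_i$, $D$ and $A$ are

$$2(j-1)+2M_{ji}\xi_i,\qquad 2g(h-j),\qquad -2g(h-1)-1.$$

Their total is $2\rho-1$, where $\rho:=\sum_iM_{ji}\xi_i$.

For $y=0$ the netlength is $\Lambda=\lambda_j+2(j-1)\sum_i\xi_i$, where $\lambda_j$ does not depend on $\xi$ and can be precomputed. Only the first cell $A$ has a negative slope. So the netlength is at least $\Lambda+(2\rho-1)y(A)$, with equality when all shifts agree.

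If $\rho=0$, the optimum is therefore $\Lambda-1$, and every optimum placement has $p(A)=1$. If $\rho>0$, the optimum is $\Lambda$, and every optimum placement has $p(A)=0$. Either kind of report reveals entry $j$ of the Boolean product $M\xi$.

For (a) we may assume $\varepsilon<\min\{\alpha,1-\alpha\}$. Take $\gamma=\alpha/(1-\alpha)$, so that $h=\Theta(m^\alpha)$ and $g=\Theta(m^{1-\alpha})$. We install a vector $\xi$, with $j=1$, by $O(g)$ edits. Each entry of the product then needs one trial, which resizes $S_g$, $S_0$ and $S_{g+1}$. The time per vector would be $O(m^{1-\varepsilon})$, a contradiction.

For (b), take $g=h$ and replace each spacer by cells of width 1. Installing a vector and resetting $j$ takes $O(g)$ moves, and passing from $j$ to $j+1$ takes four. The time per vector would again be $O(m^{1-\varepsilon})$. □

Both lower bounds concern exact answers. In the rest of the paper we show that a small relative error permits polylogarithmic time. We shorten the summaries by rounding their slopes, in the spirit of the approximation of convex value functions in [8].

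**Lemma 6.2** *Let $\Phi$ on $[0,W-w]$ and $\Psi$ on $[w,W]$ be convex and piecewise linear, with integer slopes of absolute value at most $\Gamma$. Suppose that $F(s,t):=\Phi(s)+\Psi(t)\ge0$ whenever $t-s\ge w$, and let $0<\delta\le1$. Then one can compute in linear time functions $\tilde\Phi,\tilde\Psi$ with the same properties such that*

$$F(s,t)/(1+\delta)\ \le\ \tilde\Phi(s)+\tilde\Psi(t)\ \le\ F(s,t)\qquad\text{whenever }t-s\ge w.$$

*They have $O(\delta^{-1}\log(\Gamma+2))$ breakpoints, all taken from the input.*

**Proof:** For $\lambda\ge0$ let

$$\Delta(\lambda):=\min_s\,(\Phi(s)+\lambda s)+\min_t\,(\Psi(t)-\lambda(t-w)).$$

By linear programming duality, the maximum of $\Delta$ equals the minimum of $F$ subject to $t-s\ge w$. It is thus nonnegative. The function $\Delta$ is concave and piecewise linear, and its breakpoints are slopes of $-\Phi$ or of $\Psi$. So an integer $\lambda\in[0,\Gamma]$ attains the maximum, and we find it by merging the two slope sequences. Now

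$$F(s,t)=\Delta(\lambda)+\lambda(t-w-s)+\Phi_0(s)+\Psi_0(t),$$

where $\Phi_0$ and $\Psi_0$ are the two functions minimized above, each reduced by its minimum. All four terms are nonnegative.

Scan $\Phi_0$ from a minimizer to the right, keeping a current slope which is initially zero. Replace it by the true slope whenever the latter exceeds $(1+\delta)$ times the current one. Proceed in the same way to the left, using absolute values.

The current slopes define a convex function $\tilde\Phi_0$ that vanishes at the minimizer. Integration gives $\Phi_0/(1+\delta)\le\tilde\Phi_0\le\Phi_0$. Nonzero slopes have absolute values between $1$ and $2\Gamma$, so there are $O(\delta^{-1}\log(\Gamma+2))$ replacements. Treat $\Psi_0$ likewise, and set

$$\tilde\Phi(s):=\Delta(\lambda)+\tilde\Phi_0(s)-\lambda s,\qquad \tilde\Psi(t):=\tilde\Psi_0(t)+\lambda(t-w).$$

Each slope of $\tilde\Phi$ is an integer between $-\lambda$ and a slope of $\Phi$. Each slope of $\tilde\Psi$ is an integer between $\lambda$ and a slope of $\Psi$. Hence the bound $\Gamma$ is preserved. □

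The lemma needs nonnegative costs, which the items of free nets do not have. We therefore charge free nets to the gaps that they cross.

Let $a(e):=\tau(N)$ if $e$ is the left item of a free net $N$, let $a(e):=-\tau(N)$ if it is the right item, and let $a(e):=0$ for all other items. For $u=e_1\dots e_k$ write

$$a_i:=a(e_1)+\dots+a(e_i)\quad(0\le i\le k),\qquad a(u):=a_k,\qquad \mu(u):=\min_i a_i.$$

A placement of $u$ in a window leaves gaps $\ell_0,\dots,\ell_k\geq 0$, including those at the two ends. Its *reduced cost* is $\sum_i(a_i-\mu(u))\ell_i$ plus the costs of all items not belonging to free nets. This is nonnegative.

We have $\mu(uv)=\min\{\mu(u),a(u)+\mu(v)\}$. If $u$ is placed in $[s,x]$ and $v$ in $[x,t]$, the reduced cost of $uv$ is the sum of their reduced costs plus

$$\big(\mu(u)-\mu(uv)\big)\big(x-s-w(u)\big)+\big(a(u)+\mu(v)-\mu(uv)\big)\big(t-x-w(v)\big).\tag{3}$$

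This follows by comparing the coefficients of each gap. Both terms of (3) are nonnegative.

For the full sequence, $a_i$ is the total weight of the free nets whose two items enclose gap $i$, and $\mu=0$. So the cost equals the reduced cost plus a constant $Z\ge0$, the weighted length of the free nets when all cells abut. To maintain $Z$, let $Z(u)$ be the cost of the items of free nets in $u$ when $u$ is packed without gaps from position 0. Then $Z(uv)=Z(u)+Z(v)-a(v)w(u)$.

**Theorem 6.3** *Let the net weights be integers in $\{1,\dots,U\}$, and let $0<\varepsilon\le1$. After $O(m\log m)$ preprocessing, one can maintain a number $V$ and an implicit feasible placement $p$ with*

$$V\ \le\ \text{optimum netlength}\ \le\ \text{netlength of }p\ \le\ (1+\varepsilon)V$$

*in $O(\varepsilon^{-1}\log^2m\,\log(mU))$ time per edit. Any position $p(C)$ is available in $O(\log m)$ time.*

**Proof:** We use the tree of Section 5. Let $H=O(\log m)$ bound its height, and set $\delta:=\varepsilon/(2H)$. Every node $u$, whatever its length, stores $a(u)$, $\mu(u)$, $Z(u)$ and a pair of convex functions with sum $\tilde F_u(s,t)$.

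At a leaf, this sum is the minimum reduced cost. It is zero for an item of a free net, and is given by the summary for any other item. The leaf placements of Section 3 attain it.

At an inner node $uv$, we add the two affine terms of (3) to copies of the pairs of $u$ and $v$. We apply CONCATENATE to these copies and store $\theta$. Let $\hat F_{uv}$ be the sum of the resulting functions. It is nonnegative by (1), so we can shorten the pair by Lemma 6.2 to obtain $\tilde F_{uv}$. The placement is defined by the descent in the proof of Theorem 5.1, starting at the root with the window $[0,W]$.

We claim the following for each node $u$ of height $k$ and each window $[s,t]$:

- $\tilde F_u(s,t)$ is at most the minimum reduced cost;
- the descent from $u$ gives a placement of reduced cost at most $(1+\delta)^k\tilde F_u(s,t)$.

Both statements hold at the leaves. At a node $uv$, the first follows by induction from (1), (3) and $\tilde F_{uv}\le\hat F_{uv}$. For the second, the descent chooses an $x$ attaining the minimum in (1). Since (3) is nonnegative, the induction hypothesis bounds the reduced cost by

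$$(1+\delta)^{k-1}\hat F_{uv}(s,t)\ \le\ (1+\delta)^k\tilde F_{uv}(s,t).$$

We have $(1+\delta)^H\le e^{\varepsilon/2}\le1+\varepsilon$ and $Z\ge0$. Hence $V:=Z+\tilde F_{\rm root}(0,W)$ satisfies the asserted inequalities.

It remains to bound the time. All slopes are integers. If those at the two children are at most $\Gamma$ in absolute value, those at the parent are at most $3(\Gamma+mU)$. As the height is $O(\log m)$, all slopes are bounded by $m^{O(1)}U$. So every node stores $O(\delta^{-1}\log(mU))$ breakpoints. An edit recomputes $O(\log m)$ nodes, which gives the stated edit time. A node $u$ also has at most $3|u|$ breakpoints, so the preprocessing takes $O(m\log m)$ time. □
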